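# Sparse Adversarial Examples for Random Neural Networks of Any Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

How many input bits must be flipped to change the prediction of a random neural network? De Palma, Kiani and Lloyd predicted an answer of order $\sqrt{n/\ln n}$ for infinitely wide networks, but their first-moment calculation supports only the lower bound. In this paper, we prove the upper bound for every network with a Gaussian first layer and non-negligible classes, whatever its depth, width and activations. The bound has the optimal constant and is achieved in polynomial time. It extends to any classifier that approximates such a network with vanishing error $\varepsilon$: the factor $\ln n$ becomes $\min\{\ln n,\,2\ln\ln(1/\varepsilon)\}$, which is again optimal. For wide fully-connected networks, we also prove the predicted limit law and show that a greedy ranking of the features is asymptotically optimal.

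## 1 Introduction

Small changes to the input of a neural network often change its prediction. Networks with random weights are a standard model for studying why. For Euclidean perturbations, adversarial examples of essentially optimal size are known for fully-connected networks [Daniely and Schacham, 2020; Bubeck et al., 2021; Bartlett et al., 2021; Montanari and Wu, 2023] and for convolutional ones [Daniely and Mehalel, 2026]. Very sparse examples exist when coordinates may move arbitrarily far [Shamir et al., 2019].

Less is known for inputs in $\{-1,1\}^n$, where the adversary can only flip bits. De Palma et al. [2019] computed, in the infinite-width Gaussian process limit, the expected number of differently classified strings at a given distance from the input. This expectation passes from zero to infinity at a radius of order $\sqrt{n/\ln n}$, and they inferred that the nearest such string lies at that radius. A diverging expectation, however, does not show that a string exists. They checked the prediction numerically with a greedy search, and asked whether trained networks behave similarly.

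To our knowledge, the best proved upper bound has remained the generic $O(\sqrt n)$ that follows from isoperimetry on the cube [Harper, 1966], made algorithmic by Etesami et al. [2020]. The majority function shows that isoperimetry on the cube cannot give more.

Our starting point is an idea of El Harzli et al. [2023], developed for explaining monotonic networks. They write a change of output as a sum of attributions along a path. If the gradient keeps a fixed direction, then changing one feature does not disturb the ranking of the others, and a greedy choice changes the prediction with the fewest features. A fixed direction cannot be expected exactly, even with non-negative weights: $\max(0,x_1)+\max(0,x_2-\frac12)$ has both $(1,0)$ and $(1,1)$ as gradients. We therefore do not use their lemma. We prove two approximate versions of it, in which Gaussian weights take the place of monotonicity.

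Our main result concerns any network with a Gaussian first layer that outputs $1$ with probability $p$. We show that $t\sqrt{n/(4\ln n)}$ flips suffice to obtain the output $1$ with probability at least
$$\Phi(\Phi^{-1}(p)+t)-o(1),$$
where $\Phi$ is the normal distribution function. A single neuron attains this bound, so no architecture is asymptotically more robust than a single neuron.

We also determine the best possible robustness of a classifier that approximates such a network, for instance one trained on its labels. Finally, we prove the prediction of De Palma et al., with its constant, for networks of finite widths much larger than $\sqrt{n\ln n}$.

Several ingredients have precedents. Altering coordinates one at a time under the guidance of conditional expectations goes back to coin-tossing attacks [Lichtenstein et al., 1989] and underlies computational concentration of measure [Etesami et al., 2020; Beigi et al., 2025]. The displayed function is that of the Gaussian isoperimetric inequality [Sudakov and Tsirelson, 1974; Borell, 1975], and our potential argument is related to its inductive and martingale proofs [Bobkov, 1997; Barthe and Maurey, 2000; Eldan, 2015]. The new step is to obtain the required drift from rare features with extreme attributions, with errors independent of the architecture.

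## 2 Preliminaries and Background

**Notation.** For $\mathbf x\in\{-1,1\}^n$ and $S\subseteq\{1,\dots,n\}$, the vector $\mathbf x^{\oplus S}$ is obtained by negating the components in $S$. We write $|\cdot|$ for the Euclidean norm, $Z$ for a standard normal variable, $\varphi$ for its density, and $\mathbf G$ for a standard Gaussian vector. Limits are taken as $n\to\infty$, and *whp* means with probability tending to $1$.

**Networks and students.** A *Gaussian network* is a classifier $\mathcal N(\mathbf y)=F(\mathbf W\mathbf y)$. The matrix $\mathbf W\in\mathbb R^{m\times n}$ has independent $N(0,1/n)$ entries, and the *head* $F:\mathbb R^m\to\{0,1\}$ is any Borel function. The head contains all biases, activations and later layers. Both $m$ and $F$ may depend on $n$, and we put $p=\mathbb E F(\mathbf G)$. Our upper bounds are uniform in $F$, so they apply conditionally to a random head independent of $\mathbf W$.

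A *student* is a random classifier $\mathcal S:\{-1,1\}^n\to\{0,1\}$ that may depend on $\mathbf W$ in any way. The input $\mathbf x$ is uniform on $\{-1,1\}^n$ and independent of $(\mathbf W,\mathcal S)$. The *error* of $\mathcal S$ is $\mathbb P(\mathcal S(\mathbf x)\ne\mathcal N(\mathbf x))$, taken over all randomness. The network is itself a student of error $0$.

Let $\mathbf W_i$ be the $i$-th column of $\mathbf W$. The vectors
$$\mathbf g_i=\sqrt n\,x_i\mathbf W_i$$
are independent standard Gaussians, and are independent of $\mathbf x$. In particular, our results for $\mathcal S=\mathcal N$ also hold for each fixed input.

**Robustness.** For $b\in\{0,1\}$, let $D_b(\mathcal S,\mathbf x)$ be the least size of a set $S$ with $\mathcal S(\mathbf x^{\oplus S})=b$, or $\infty$ if there is none. One of these two numbers is zero. The other is the *robustness* $\mathrm{rob}(\mathcal S,\mathbf x)$, the least number of flips that changes the prediction.

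Throughout, $\varepsilon=\varepsilon(n)\ge0$ tends to zero, and
$$\tau=\sqrt{\min\{\ln n,\;2\ln\ln(1/\varepsilon)\}},\qquad K=\frac{\sqrt n}{2\tau},\qquad K_0=\sqrt{\frac n{4\ln n}}.$$
Thus $\tau\to\infty$ and $K\ge K_0$, with equality when $\varepsilon\le e^{-\sqrt n}$.

**Probabilistic tools.** For $\theta>0$ we have $\Phi(-\theta)\le\varphi(\theta)/\theta$. The Ornstein–Uhlenbeck operator
$$U_\rho H(\mathbf g)=\mathbb E H\big(\rho\mathbf g+\sqrt{1-\rho^2}\,\mathbf G\big)$$
multiplies the degree-$k$ Hermite component of $H$ by $\rho^k$. In Gaussian space of any dimension it satisfies $\|U_{1/\sqrt3}H\|_4\le\|H\|_2$ [Nelson, 1973].

We use Bernstein's inequality in the following form [Vershynin, 2018]. If $X_1,\dots,X_d\ge0$ are i.i.d. and $\mathbb Ee^{X_1/C}\le2$, then their average exceeds its mean by $\beta>0$ with probability at most $e^{-cd}$, where $c>0$ depends only on $C$ and $\beta$.

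## 3 Lower Bounds for a Single Neuron

We begin with the robustness that can be achieved. For a single neuron it is governed by the largest weights.

**Lemma 1.** *Let $g_1,\dots,g_n$ be independent standard normal variables, fix $t>0$, and let $k=\lfloor tK_0\rfloor$. Whp, the $k$ largest of the $g_i$ all exceed $1$ and have sum $(t+o(1))\sqrt n/2$.*

*Proof.* Fix $\beta\in(0,1)$ and note that $k=n^{1/2-o(1)}$. The number of $g_i$ above $(1-\beta)\sqrt{\ln n}$ is binomial with mean $n^{1-(1-\beta)^2/2-o(1)}$, so it exceeds $k$ whp.

Conversely, put $s=(1+\beta)\sqrt{\ln n}$. Any $k$ of the variables sum to at most $ks+\sum_i(g_i-s)_+$. The last sum has expectation at most $n\varphi(s)=o(k)$. Since $\beta$ is arbitrary, the $k$ largest sum to $(1+o(1))k\sqrt{\ln n}$ whp. ∎

A student can gain robustness by limiting the influence of these weights. The construction below resembles the filtration and truncation defence of Delgosha et al. [2022].

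**Theorem 1.** *Fix $a\in\mathbb R$, and let $m=1$ and $F(z)=\mathbf 1[z+a\ge0]$, so that $p=\Phi(a)$. There are students of error at most $\varepsilon$ such that, for every fixed $t>0$,*
$$\mathbb P(D_1\le tK)\le\Phi(a+t)+o(1),\qquad \mathbb P(D_0\le tK)\le\Phi(-a+t)+o(1).$$
*When $\varepsilon\le e^{-\sqrt n}$, the network itself is such a student.*

*Proof.* Suppose first that $\varepsilon\le e^{-\sqrt n}$. The score $\mathbf W\mathbf x+a$ is distributed as $Z+a$, and flipping $S$ changes it by $-2n^{-1/2}\sum_{i\in S}g_i$. Apply Lemma 1 to the $g_i$ and to their negatives. Whp, every set of at most $tK_0$ flips changes the score by at most $t+o(1)$, which gives both bounds.

Otherwise, put $\ell=\ln(1/\varepsilon)=e^{\tau^2/2}\le\sqrt n$ and fix $\beta>0$. Call $i$ *heavy* if $\sqrt n|W_i|>(1+\beta)\tau$, and *light* otherwise. The student outputs $1$ on $\mathbf y$ when
$$a+\sum_{i\text{ light}}W_iy_i+\mathrm{clip}\Big(\sum_{i\text{ heavy}}W_iy_i\Big)\ge0,$$
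where $\mathrm{clip}$ is the projection onto $[-\beta,\beta]$.

Let $\xi_i=g_i\mathbf 1[|g_i|>(1+\beta)\tau]$. Clipping is active at $\mathbf x$ only if $|\sum_i\xi_i|>\beta\sqrt n$. Take $s=2\ell/(\beta\sqrt n)\le2/\beta$. By symmetry,
$$\mathbb Ee^{s\xi_i}=\mathbb E\cosh(s\xi_i)\le1+s^2\,\mathbb E\big[\xi_i^2e^{2|\xi_i|/\beta}\big].$$
The last expectation is $\exp(-(1+\beta)^2\tau^2/2+O(\tau))=o(1/\ell)$. By Markov's inequality, for large $n$ clipping is active with probability at most
$$2\exp\big(-s\beta\sqrt n+ns^2\,o(1/\ell)\big)=2e^{-2\ell+o(\ell)}\le\varepsilon .$$
Hence the error is at most $\varepsilon$.

When clipping is inactive, the student's score at $\mathbf x$ is $\mathbf W\mathbf x+a$. Any $tK$ flips change the light sum by at most $(1+\beta)t$ and the clipped term by at most $2\beta$. The two probabilities are therefore at most $\Phi(\pm a+(1+\beta)t+2\beta)+\varepsilon$. It remains to let $\beta$ tend to zero sufficiently slowly with $n$. ∎

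## 4 Achieving the Bound for Every Architecture

We now show that no head and no student can do better than those of Theorem 1.

### 4.1 Properties of Networks with a Gaussian First Layer

A general head has no gradient. We therefore reveal the features one at a time and average over the weights of those not yet revealed. The *attribution* of a feature is the change it causes in this average. As with integrated gradients [Sundararajan et al., 2017], the attributions sum to the total change along the path.

The next lemma is our first version of the fixed-direction property. Up to a small error, the attribution of a feature is the inner product of its weights with a vector that does not depend on them.

**Lemma 2.** *Let $H:\mathbb R^m\to[0,1]$ be Borel and let $0<\rho\le1/2$. Put $\mathbf v=\mathbb E[\mathbf G H(\mathbf G)]$ and $\Delta=U_\rho H-\mathbb EH(\mathbf G)$. Then $|\mathbf v|\le1$, $\|\Delta\|_4\le\sqrt3\rho$, and*
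$$\Delta(\mathbf g)=\rho\langle\mathbf v,\mathbf g\rangle+R(\mathbf g),$$
*where $R$ is orthogonal to all affine functions and $\|R\|_2\le\rho^2$.*

*Proof.* Let $H=\sum_kH_{(k)}$ be the Hermite expansion. Then $\sum_k\|H_{(k)}\|_2^2\le1$ and $H_{(1)}(\mathbf g)=\langle\mathbf v,\mathbf g\rangle$. This gives the claims about $\mathbf v$ and $R=\sum_{k\ge2}\rho^kH_{(k)}$. Moreover,
$$\Delta=U_{1/\sqrt3}\sum_{k\ge1}(\sqrt3\rho)^kH_{(k)},$$
and the sum has $L^2$ norm at most $\sqrt3\rho$. Nelson's inequality completes the proof. ∎

Flipping feature $i$ negates the whole vector $\mathbf g_i$. If the decision to flip depends on only one direction, however, the distribution changes only in that direction.

**Lemma 3.** *Let $\mathbf e$ be a unit vector, $\theta>0$ and $\lambda\in[0,1]$. Draw a standard Gaussian $\mathbf g$ and, if $\langle\mathbf e,\mathbf g\rangle<-\theta$, negate it with probability $\lambda$. The result has density $1+\lambda\psi$ with respect to the Gaussian measure, where*
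$$\psi(\mathbf g)=\mathbf 1[\langle\mathbf e,\mathbf g\rangle>\theta]-\mathbf 1[\langle\mathbf e,\mathbf g\rangle<-\theta].$$
*Furthermore, $\mathbb E\psi(\mathbf G)=0$, $\ \mathbb E[\mathbf G\psi(\mathbf G)]=2\varphi(\theta)\mathbf e$, and $\|\psi\|_2^2\le2\varphi(\theta)/\theta$.*

*Proof.* Negation preserves the Gaussian measure and exchanges the two half-spaces. The procedure thus moves a fraction $\lambda$ of the density from one to the other. The remaining claims follow from symmetry, from $\int_\theta^\infty s\varphi(s)\,ds=\varphi(\theta)$, and from $\|\psi\|_2^2=2\Phi(-\theta)$. ∎

### 4.2 An Algorithm for Computing Sparse Perturbations

Algorithm 1 scans the features once. It flips a feature only when its estimated attribution lies far in the negative tail, and it spends its budget faster when the output is more sensitive. For a short final block of features, it tries a constant number of sign patterns.

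Fix $t>0$ and $0<\delta<\min\{t,1/4\}$. Let $N$ be the power of two in $[n^{1/4},2n^{1/4})$, and put $T=n-N$ and $J=\lceil\delta^{-2}\rceil$. For $1\le i\le T$, define
$$r_i=n-i+1,\qquad\rho_i=r_i^{-1/2},\qquad\theta_i=\min\big\{\tau,\sqrt{\ln r_i-2\ln\ln r_i}\big\}.$$

The algorithm builds a vector $\mathbf y$ and maintains $\mathbf z_i=\sum_{j\le i}y_j\mathbf W_j$. With $F_\delta=\delta+(1-2\delta)F$, put for $0\le i\le T$
$$H_i(\mathbf g)=F_\delta\big(\mathbf z_i+\sqrt{(n-i)/n}\;\mathbf g\big),\qquad M_i=\mathbb E_{\mathbf G}H_i(\mathbf G),\qquad\mathbf v_i=\mathbb E_{\mathbf G}[\mathbf GH_i(\mathbf G)].$$

Step $i$ estimates $M_{i-1}$ and $\mathbf v_{i-1}$ by averaging over $mn^2$ fresh Gaussian samples, and projects the second estimate onto the unit ball. The resulting estimates satisfy $\hat M\in[\delta,1-\delta]$ and $|\hat{\mathbf v}|\le1$. Each has mean squared error at most $n^{-2}$, so
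$$\eta_i:=|\hat M-M_{i-1}|+|\hat{\mathbf v}-\mathbf v_{i-1}|\quad\text{satisfies}\quad\mathbb E\eta_i\le2/n. \tag{1}$$

---

**Algorithm 1.** Computing a sparse perturbation.

**Input:** $\mathbf W$, $\mathbf x$, the parameters $t,\delta,\varepsilon$, and black-box access to $F$ and $\mathcal S$.

**Output:** a vector that $\mathcal S$ classifies as $1$, or failure.

1. Set $\mathbf y\gets\mathbf x$, $\mathbf z_0\gets\mathbf 0$ and $c_0\gets t-\delta$.
2. For $i=1,\dots,T$:
   - Compute $\hat M$ and $\hat{\mathbf v}$. Set $\mathbf e_i\gets\hat{\mathbf v}/|\hat{\mathbf v}|$, or a fixed unit vector if $\hat{\mathbf v}=\mathbf 0$.
   - Set $\kappa_i\gets\rho_i|\hat{\mathbf v}|/\varphi(\Phi^{-1}(\hat M))$, $\ w_i\gets c_{i-1}\kappa_i$ and $c_i\gets(c_{i-1}^2-w_i^2)^{1/2}$.
   - If $\langle\mathbf e_i,\mathbf g_i\rangle<-\theta_i$, set $y_i\gets-x_i$ with probability $\lambda_i=w_i/(2\varphi(\theta_i))$.
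   - Set $\mathbf z_i\gets\mathbf z_{i-1}+y_i\mathbf W_i$.
3. For $j=1,\dots,J$, obtain $\mathbf y^j$ by multiplying the last $N$ components of $\mathbf y$ by the entries of row $j$ of an $N\times N$ Hadamard matrix.
4. Return a candidate $\mathbf y^j$ with $\mathcal S(\mathbf y^j)=1$, if there is one.

---

The algorithm makes at most $mn^3$ calls to $F$ and $J$ calls to $\mathcal S$. Its remaining work is polynomial in $m$ and $n$, counting real operations and Gaussian samples at unit cost.

**Theorem 2.** *Fix $t>0$. Uniformly over all $m$, all heads $F$ and all students of error at most $\varepsilon$,*
$$\mathbb P\big(D_1(\mathcal S,\mathbf x)\le tK\big)\ge\Phi(\Phi^{-1}(p)+t)-o(1).$$
*Moreover, for every $\beta>0$ there is a $\delta$ such that, for all large $n$, Algorithm 1 returns a vector within Hamming distance $tK$ of $\mathbf x$ with probability at least $\Phi(\Phi^{-1}(p)+t)-\beta$.*

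*Proof.* Implicit constants depend only on $t$ and $\delta$. Raising $\varepsilon$ to $e^{-\sqrt n}$ does not change $\tau$, so we may assume $\varepsilon\ge e^{-\sqrt n}$. Then $e^{\tau^2/2}=\ln(1/\varepsilon)$.

Since $r_i>N$, we have $\theta_*:=\min_i\theta_i\to\infty$. The definitions give
$$\kappa_i=O(\rho_i),\qquad w_i=O(\rho_i),\qquad\varphi(\theta_i)\ge\frac{\rho_i\ln r_i}{\sqrt{2\pi}}. \tag{2}$$
For large $n$ it follows that $\kappa_i,\lambda_i\le1$, $\rho_i\le1/2$ and $\theta_i\ge1$, so the algorithm is well defined. On every execution,
$$\sum_{i\le T}w_i^2=c_0^2-c_T^2\le(t-\delta)^2. \tag{3}$$

*Step 1: few features are flipped.* Given the past, feature $i$ is flipped with probability $\pi_i=\lambda_i\Phi(-\theta_i)\le w_i/(2\theta_i)$.

If $r_i\ge n/\ln^2n$, then $\theta_i^2\ge(1-o(1))\tau^2$. The other indices contribute at most $n/\ln^2n=o(n/\tau^2)$ to $\sum_i\theta_i^{-2}$. By (3) and Cauchy–Schwarz, on every execution,
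$$\sum_i\pi_i\le\frac{t-\delta}2\Big(\sum_i\theta_i^{-2}\Big)^{1/2}\le(t-\delta+o(1))K .$$
The number of flips minus $\sum_i\pi_i$ is a sum of martingale differences with variance $O(K)$. Also, $K\to\infty$ and $N=o(K)$. By Chebyshev's inequality, whp every candidate is within distance $tK$ of $\mathbf x$.

*Step 2: a potential is almost preserved.* Define
$$V(u,c)=\Phi(\Phi^{-1}(u)+c).$$
This function is smooth on $[\delta,1-\delta]\times[0,t]$, which contains every pair $(M_i,c_i)$. With $\alpha=\Phi^{-1}(u)$, its derivatives are
$$V_c=\varphi(\alpha+c),\qquad V_u=\frac{\varphi(\alpha+c)}{\varphi(\alpha)},\qquad V_{uu}=-\frac{c\,\varphi(\alpha+c)}{\varphi(\alpha)^2}. \tag{4}$$

Fix $i$. Let $\mathbb E'$ denote expectation given $\mathbf g_1,\dots,\mathbf g_{i-1}$, the earlier coins, and all samples drawn up to and including step $i$. Drop the index $i$ from $\rho,\theta,\kappa,w,\lambda,\mathbf e,\eta$. Put $c=c_{i-1}$, $\mathbf v=\mathbf v_{i-1}$ and $\alpha=\Phi^{-1}(M_{i-1})$.

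Let $\mathbf g_i'=\sqrt n\,y_i\mathbf W_i$. Then $M_i=U_\rho H_{i-1}(\mathbf g'_i)$. The attribution $X=M_i-M_{i-1}$ therefore equals $\Delta(\mathbf g'_i)$, with $\Delta$ as in Lemma 2 for $H=H_{i-1}$.

By Lemma 3, $\mathbf g_i'$ has conditional density $1+\lambda\psi\le2$. By (2),
$$\lambda\|\psi\|_2\le\frac{w}{\sqrt{2\varphi(\theta)}}=O(\rho^{1/2}).$$
Both $\rho\langle\mathbf v,\mathbf e\rangle$ and $\rho|\mathbf v|$ equal $\rho|\hat{\mathbf v}|+O(\rho\eta)=\kappa\varphi(\alpha)+O(\rho\eta)$. Lemmas 2 and 3 and Cauchy–Schwarz now give
$$\begin{aligned}
\mathbb E'X&=w\rho\langle\mathbf v,\mathbf e\rangle+\lambda\,\mathbb E_{\mathbf G}[\psi R]=c\kappa^2\varphi(\alpha)+O(\rho^{5/2}+\rho^2\eta),\\
\mathbb E'X^2&=\rho^2|\mathbf v|^2+\|R\|_2^2+\lambda\,\mathbb E_{\mathbf G}[\psi\Delta^2]=\kappa^2\varphi(\alpha)^2+O(\rho^{5/2}+\rho^2\eta),\\
\mathbb E'|X|^3&\le2\|\Delta\|_4^3=O(\rho^3).
\end{aligned}$$

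In addition, $c_i-c=-c\kappa^2/2+O(\rho^4)$. Taylor's formula at $(M_{i-1},c)$ reads
$$V(M_i,c_i)-V(M_{i-1},c)=V_uX+\tfrac12V_{uu}X^2+V_c\,(c_i-c)+O(|X|^3+\rho^2|X|+\rho^4).$$
By (4), the main terms of its conditional expectation sum to
$$\varphi(\alpha+c)\,c\kappa^2\big(1-\tfrac12-\tfrac12\big)=0 .$$
The remainder is $O(\rho^{5/2}+\rho^2\eta)$. Summing over $i$, and using (1) and $\sum_i\rho_i^{5/2}=O(N^{-1/4})$, we obtain
$$\mathbb EV(M_T,c_T)=V(M_0,t-\delta)+o(1).$$
The function $V$ is at most $1$ and increases in both arguments. Hence
$$\mathbb P(M_T\ge2\delta)\ge V(M_0,t-\delta)-V(2\delta,t)-o(1). \tag{5}$$

*Step 3: the network accepts a candidate.* Condition on the first $T$ steps. The rows of a Hadamard matrix are orthogonal, so the vectors $\mathbf W\mathbf y^1,\dots,\mathbf W\mathbf y^J$ are independent, each distributed as $\mathbf z_T+\sqrt{N/n}\,\mathbf G$.

If $M_T\ge2\delta$, then $F$ takes the value $1$ on each of them with probability at least $\delta$. All candidates are then rejected by $\mathcal N$ with probability at most $(1-\delta)^J\le\delta$.

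*Step 4: the student agrees with the network.* Fix a candidate $\mathbf y=\mathbf y^j$. Write $\mathbf g=(\mathbf g_i)_{i\le n}$ and $\mathbf g'=(\sqrt n\,y_i\mathbf W_i)_{i\le n}$.

The set of flipped features and the tuple $\mathbf g'$ depend only on $\mathbf g$ and the algorithm's randomness. These are independent of $\mathbf x$, so $\mathbf y$ is uniform and independent of $\mathbf g'$. The matrix $\mathbf W$ is recovered from $(\mathbf g',\mathbf y)$ by the same formula as from $(\mathbf g,\mathbf x)$. Given $\mathbf W$, the student is independent of both $\mathbf x$ and $\mathbf y$. Consequently, there is a single function $Q$ with values in $[0,1]$ such that
$$\mathbb P(\mathcal S(\mathbf x)\ne\mathcal N(\mathbf x))=\mathbb EQ(\mathbf g),\qquad\mathbb P(\mathcal S(\mathbf y)\ne\mathcal N(\mathbf y))=\mathbb EQ(\mathbf g').$$

Fix all the samples used for estimation. Then $\lambda_i$ and the function $\psi_i$ of step $i$ are determined by $\mathbf g'_1,\dots,\mathbf g'_{i-1}$. By Lemma 3, the law of $\mathbf g'$ has density $\Lambda=\prod_{i\le T}(1+\lambda_i\psi_i)$ with respect to that of $\mathbf g$. By (3), for large $n$ and on every execution,
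$$\sum_i\lambda_i^2\|\psi_i\|_2^2\le\sum_i\frac{w_i^2}{2\theta_i\varphi(\theta_i)}\le\frac{2t^2e^{\tau^2/2}}{\theta_*}\le\tfrac12\ln(1/\varepsilon).$$
Under the law of $\mathbf g$, the partial products of $(1+\lambda_i\psi_i)^2/(1+\lambda_i^2\|\psi_i\|_2^2)$ form a martingale of mean $1$. Thus $\mathbb E\Lambda(\mathbf g)^2\le\varepsilon^{-1/2}$, and Cauchy–Schwarz gives
$$\mathbb EQ(\mathbf g')=\mathbb E[Q(\mathbf g)\Lambda(\mathbf g)]\le\varepsilon^{1/4}.$$
Since $J$ is constant, whp the student agrees with the network on all candidates.

Combining (5) with Steps 1, 3 and 4, the algorithm succeeds with probability at least
$$V(\delta+(1-2\delta)p,\;t-\delta)-V(2\delta,t)-\delta-o(1).$$
The function $V$ extends continuously to $[0,1]\times[0,t]$, with $V(0,c)=0$. As $\delta\to0$, the first three terms together therefore tend to $V(p,t)$, uniformly in $p$. Both claims follow. ∎

**Corollary 1.** *Let $0<p<1$ and $a=\Phi^{-1}(p)$. Every student of error at most $\varepsilon$ satisfies, for each fixed $t>0$,*
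$$\mathbb P\big(\mathrm{rob}(\mathcal S,\mathbf x)>tK\big)\le\mathbb P(|Z+a|>t)+o(1).$$
*Equality holds up to $o(1)$ for the students of Theorem 1.*

*Proof.* The event is the disjoint union of $\{D_1>tK\}$ and $\{D_0>tK\}$. Apply Theorem 2 to $(F,\mathcal S)$ and to $(1-F,1-\mathcal S)$. The two probabilities are at most $\Phi(-a-t)+o(1)$ and $\Phi(a-t)+o(1)$. Theorem 1 gives the reverse inequalities for its students. ∎

## 5 Exact Robustness of Wide Networks

For the networks considered by De Palma et al., a single direction serves along the whole path. This determines their robustness at each input and allows a simpler algorithm.

**Definition 1.** A *wide network* has a fixed number $L$ of hidden layers, whose widths satisfy $d_\ell/\sqrt{n\ln n}\to\infty$. We put $d_0=n$ and $d_{L+1}=1$. On input $\mathbf x^0$, it computes
$$\mathbf h^\ell=\mathbf W^\ell\mathbf x^{\ell-1}+\mathbf b^\ell,\qquad\mathbf x^\ell=\sigma(\mathbf h^\ell),\qquad f=h^{L+1},\qquad\mathcal N=\mathbf 1[f\ge0].$$
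The activation $\sigma$ is fixed, Lipschitz and non-constant. All parameters are independent. The weights of layer $\ell$ are $N(0,s_w^2/d_{\ell-1})$ and the biases are $N(0,s_b^2)$, for constants $s_w>0$ and $s_b\ge0$.

We set $\sigma'=0$ where the derivative does not exist, and define $\nabla f$ by the chain rule. Starting from $q_1=s_w^2+s_b^2$ and $\gamma_1=s_w^2$, let
$$q_{\ell+1}=s_w^2\,\mathbb E\sigma(\sqrt{q_\ell}Z)^2+s_b^2,\qquad\gamma_{\ell+1}=s_w^2\gamma_\ell\,\mathbb E\sigma'(\sqrt{q_\ell}Z)^2 .$$
These numbers are positive, and we write $q=q_{L+1}$ and $\gamma=\gamma_{L+1}$.

Fix an input $\mathbf x$ and assign to feature $i$ the attribution $A_i=-2x_i(\nabla f)_i(\mathbf x)$. Part (c) below is our second version of the fixed-direction property. Local linearity also drives the Euclidean results cited in Section 1. Here it must hold simultaneously on a Hamming ball whose Euclidean radius is $n^{1/4-o(1)}$.

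**Lemma 4.** *For a wide network and fixed $t>0$, the following hold.*

*(a) $f(\mathbf x)$ converges in distribution to $N(0,q)$.*

*(b) Whp, the $\lfloor tK_0\rfloor$ largest of the $A_i$ are positive and sum to $t\sqrt\gamma+o(1)$. The same holds for the $-A_i$.*

*(c) Whp, uniformly over all $S$ with $|S|\le tK_0$,*
$$f(\mathbf x^{\oplus S})-f(\mathbf x)=\sum_{i\in S}A_i+o(|S|/K_0).$$

*Proof.* For $\mathbf u\in\mathbb R^d$, write $\|\mathbf u\|=|\mathbf u|/\sqrt d$.

*(a)* Take $\dot{\mathbf x}^0\perp\mathbf x$ with $\|\dot{\mathbf x}^0\|=1$. Define $\dot{\mathbf h}^\ell=\mathbf W^\ell\dot{\mathbf x}^{\ell-1}$ and $\dot{\mathbf x}^\ell=\sigma'(\mathbf h^\ell)\dot{\mathbf h}^\ell$, with products taken componentwise. Then $\dot h^{L+1}=\langle\nabla f,\dot{\mathbf x}^0\rangle$.

Given the earlier layers, the pairs $(h^\ell_j,\dot h^\ell_j)$ are i.i.d. centred Gaussians. Their covariance converges in probability to $\mathrm{diag}(q_\ell,\gamma_\ell)$. This holds for $\ell=1$, and passes to the next layer by Chebyshev's inequality applied to the averages of $\sigma(h_j)^2$, $\sigma(h_j)\sigma'(h_j)\dot h_j$ and $\sigma'(h_j)^2\dot h_j^2$. Here we use that the Gaussian expectation of a measurable function of polynomial growth is continuous at any non-singular covariance. This proves (a), and also shows that $\langle\nabla f,\dot{\mathbf x}^0\rangle$ converges to $N(0,\gamma)$.

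*(b)* The law of $\mathbf W^1$ is invariant under orthogonal maps of the input that fix $\mathbf x$. The projection of $\nabla f$ onto $\mathbf x^\perp$ is therefore $\Gamma\mathbf u$, where $\mathbf u$ is a uniform unit vector of $\mathbf x^\perp$, independent of $\Gamma\ge0$.

The variable $\langle\mathbf u,\dot{\mathbf x}^0\rangle$ converges to $N(0,1)$, and its product with $\Gamma$ converges to $N(0,\gamma)$. So $\Gamma$ is tight, and every subsequential limit $\Gamma_\infty$ satisfies $\mathbb Ee^{-s^2\Gamma_\infty^2/2}=e^{-s^2\gamma/2}$ for all $s$. By uniqueness of Laplace transforms, $\Gamma\to\sqrt\gamma$ in probability.

Running the recursion of (a) with $\dot{\mathbf x}^0=\mathbf x$ gives $\mathbb E\langle\nabla f,\mathbf x\rangle^2=O(1)$, because $\sigma'$ is bounded. Finally, $(-x_iu_i)_i$ is distributed as the normalisation of $(g_i-\bar g)_i$, where the $g_i$ are independent standard normal variables with average $\bar g$. We can thus write, whp,
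$$A_i=(2\sqrt\gamma+o(1))\,g_i/\sqrt n+B,$$
where neither the $o(1)$ term nor $B$ depends on $i$, and $nB$ is bounded in probability. Lemma 1 now gives (b).

*(c)* For $|S|=k\ge1$, put $\rho=\|\mathbf x^{\oplus S}-\mathbf x\|=2\sqrt{k/n}$. This tends to zero uniformly over the sets considered. Let $\mathbf a^\ell$ be the change of $\mathbf x^\ell$ caused by flipping $S$, and let $\mathbf r^\ell$ be $\mathbf a^\ell$ minus its linearisation. Then $\mathbf r^0=\mathbf 0$ and
$$\mathbf r^\ell=E(\mathbf h^\ell,\mathbf W^\ell\mathbf a^{\ell-1})+\sigma'(\mathbf h^\ell)\,\mathbf W^\ell\mathbf r^{\ell-1}, \tag{6}$$
where $E(h,v)=\sigma(h+v)-\sigma(h)-\sigma'(h)v$ acts componentwise.

We show by induction on $\ell\le L$ that whp $\|\mathbf a^\ell\|=O(\rho)$ and $\|\mathbf r^\ell\|=o(\rho)$, uniformly in $S$. Condition on the earlier layers. By the proof of (a), we may assume that the conditional variance of $h_j^\ell$ lies in $[q_\ell/2,2q_\ell]$.

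There are at most $(n+1)^{tK_0}=e^{o(d_\ell)}$ sets $S$. For a fixed vector $\mathbf u$, Bernstein's inequality gives $\|\mathbf W^\ell\mathbf u\|\le2s_w\|\mathbf u\|$ except with probability $e^{-\Omega(d_\ell)}$. A union bound then controls $\mathbf a^\ell$ and the second term of (6).

The components of the first term are i.i.d. copies of $E(h,v)$, where $(h,v)$ is a centred Gaussian pair and $v$ has standard deviation $O(\rho)$. Let
$$\omega(h,s)=\sup_{0<|v'|\le s}|E(h,v')/v'| .$$
This function is bounded, and tends to zero with $s$ for almost every $h$. By Cauchy–Schwarz,
$$\mathbb E\,E(h,v)^2\le O(\rho^2)\Big(\big(\mathbb E\,\omega(h,\sqrt\rho)^4\big)^{1/2}+\mathbb P(|v|>\sqrt\rho)^{1/2}\Big)=o(\rho^2).$$
The last step uses dominated convergence. It is uniform because the density of $h$ is at most twice that of $N(0,2q_\ell)$.

Since $|E(h,v)|=O(|v|)$, Bernstein's inequality applies to $E(h,v)^2/\rho^2$. For each fixed $\beta>0$, the average of the $d_\ell$ copies exceeds $\beta$ with probability $e^{-\Omega(d_\ell)}$. A union bound completes the induction.

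The error in (c) is $\mathbf W^{L+1}\mathbf r^L$. Given the hidden layers, it is a centred Gaussian with standard deviation $s_w\|\mathbf r^L\|=o(\rho)$. There are at most $n^k$ sets of size $k$, and $\sum_{k\ge1}2n^ke^{-2k\ln n}=o(1)$. So whp every error is at most $2\sqrt{k\ln n}$ standard deviations, which is $o(k/K_0)$. ∎

Consider now the greedy algorithm of El Harzli et al. [2023], with a flip in place of their move to the boundary of the domain. It evaluates $f(\mathbf x^{\oplus\{i\}})$ for every $i$ and sorts the features by this value, in increasing order if $f(\mathbf x)\ge0$ and in decreasing order otherwise. It then flips them in that order until the prediction changes. It needs at most $2n+1$ evaluations of $f$ and no access to the weights.

**Theorem 3.** *For a wide network and any fixed input $\mathbf x$, whp*
$$\mathrm{rob}(\mathcal N,\mathbf x)=\Big(\frac{|f(\mathbf x)|}{2\sqrt\gamma}+o(1)\Big)\sqrt{\frac n{\ln n}},$$
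*and the greedy algorithm changes the prediction with $(1+o(1))\,\mathrm{rob}(\mathcal N,\mathbf x)$ flips. In particular, $\mathrm{rob}(\mathcal N,\mathbf x)/K_0$ converges in distribution to $\sqrt{q/\gamma}\,|Z|$.*

*Proof.* Fix $t,\beta>0$ and let $k=\lfloor tK_0\rfloor$. All statements below hold whp.

By parts (b) and (c) of Lemma 4, no set of at most $k$ flips changes $f$ by more than $t\sqrt\gamma+o(1)$. Hence $|f(\mathbf x)|>t\sqrt\gamma+\beta$ implies $\mathrm{rob}(\mathcal N,\mathbf x)>k$.

By (c) for singletons, $f(\mathbf x^{\oplus\{i\}})-f(\mathbf x)=A_i+o(1/K_0)$ uniformly in $i$. The total attribution of the first $k$ features in the greedy order is therefore within $o(1)$ of the extreme value in (b). By (c), flipping them moves $f$ by $t\sqrt\gamma-o(1)$ in the required direction. Hence $|f(\mathbf x)|<t\sqrt\gamma-\beta$ implies that the algorithm stops within $k$ flips.

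By (a), $|f(\mathbf x)|$ is tight. Applying both implications on arbitrarily fine finite grids of values of $t$ shows that the robustness and the number of greedy flips both equal $(|f(\mathbf x)|/\sqrt\gamma+o(1))K_0$. Their ratio tends to $1$ because the limit law of $|f(\mathbf x)|$ has no atom at zero. ∎

## 6 Discussion and Further Implications

The formula of Theorem 3 is the one predicted by De Palma et al. [2019], who write $QF'(1)$ for $\gamma$. Their experiments use two ReLU layers of width $n$, with $s_w^2=2$ and no biases. These networks satisfy Definition 1 with $q=\gamma=2$. The limit law of $\mathrm{rob}/\sqrt{n/\ln n}$ then has mean $1/\sqrt{2\pi}\approx0.399$, and they measured $0.405$. We prove convergence in distribution and make no claim about convergence of means.

Theorem 3 also shows that greedy ranking is asymptotically optimal on typical wide networks, monotonic or not. In the worst case, computing the robustness of a ReLU network is NP-hard [Barceló et al., 2020].

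Corollary 1 determines the best robustness available to a trained model whose labels come from a Gaussian network. For fixed $p\in(0,1)$, every student with vanishing error has robustness $o(\sqrt n)$ whp, however it was trained. With error $n^{-c}$ the optimal scale is $\sqrt{n/(8\ln\ln n)}$, and with error at most $e^{-\sqrt n}$ it is $\sqrt{n/(4\ln n)}$. These statements concern changes of prediction; the perturbed input need not be misclassified relative to the network. Targeted attacks on multi-class models are covered by taking $F$ to be the indicator of the target class.

Neither assumption behind the upper bound can simply be dropped. If $p\in\{0,1\}$, the classifier may be constant. If the Gaussian weights are replaced by random signs, a single neuron computes a signed majority and has robustness of order $\sqrt n$. The gain of $\sqrt{\ln n}$ thus comes from the tails of the first-layer weights.

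## 7 Conclusion and Future Work

We have determined the largest asymptotic Hamming robustness of networks with a Gaussian first layer, and of all classifiers that approximate them with vanishing error. For wide networks we have also proved the exact limit law. Both upper bounds choose features by their attributions, whose direction is stable enough under Gaussian weights for this choice to be optimal.

Three questions remain open. Algorithm 1 reads the first-layer weights, and we do not know whether label queries on the cube achieve the same constant. Our proof of Theorem 3 needs widths much larger than $\sqrt{n\ln n}$, and the theorem may hold for all diverging widths. Finally, convolutional first layers share their weights and are not covered by our argument.
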